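# Consistency of the ARC Attack via Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized ensemble answers each query with one randomly drawn member, and standard gradient attacks can overestimate its robustness. Dbouk and Shanbhag (2022) introduced the ARC attack for this setting and proved that it is *consistent* for binary linear classifiers: if some member can be fooled within the budget, ARC lowers the accuracy of the ensemble. Their proof is a case analysis that tracks the normalizing factor of the update. We give a short geometric proof, valid for all $p\in[1,\infty]$. The update averages two points of the $\ell_p$ ball and then moves outward along a ray. The average already lies beyond the decision boundary, and the ray cannot cross that boundary a second time.

## 1. Introduction

Randomized ensembles were proposed as a defense against adversarial perturbations by Pinot et al. (2020). Their robustness is difficult to measure. The gradients of different members can cancel, so an attack on the expected loss may fail even when every member is vulnerable.

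Dbouk and Shanbhag (2022) identified this failure and designed the ARC algorithm to avoid it. Their main theorem states that ARC is consistent for binary linear classifiers. Attacking each member separately would be consistent too. ARC, however, mixes each new direction with the perturbation it already holds, in the hope of fooling several members at once, and then rescales. The theorem says that a particular step size makes this mixing harmless. The original proof checks that step size by calculation, which leaves a question:

<p align="center"><em>What does the step size of ARC do geometrically?</em></p>

Our contributions are as follows:

- We show that the step size is the weight in a convex combination that lands beyond the decision boundary. This proves the consistency theorem for the unmodified algorithm with no auxiliary lemma and no estimate of the normalizing factor.
- We show by a planar example that neither the step size nor the strict inequality in the hypothesis can be relaxed in general.

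## 2. Background and Related Work

**The ARC Attack**: The algorithm, the notion of consistency and the theorem are due to Dbouk and Shanbhag (2022, Algorithm 1 and Theorem 5.1). Their Appendix A.5 contains the only earlier proof that we know. They later proposed visiting the members in random order (Dbouk & Shanbhag, 2023). We keep the outer reduction of their proof, namely that one successful candidate suffices, and replace the analysis of that candidate.

**Other Attacks on Ensembles**: Perdomo and Singer (2019) use the convexity of linear decision regions to compute optimal attacks, and show that the general problem is NP-hard. Gnecco Heredia et al. (2023; 2025) discuss consistency under the name *effectiveness*. They prove a stronger guarantee, maximality, for a different algorithm that solves a convex program for each member. These results do not analyze the ARC step.

**Interpolation and Extrapolation**: Locating the zero of an affine function on a segment from its values at the endpoints is the classical rule of false position. A convex combination followed by an extrapolation also appears in the design of the FAB attack on a single classifier (Croce & Hein, 2020). Our observation is that the ARC update splits into two such moves, and that consistency follows from the splitting.

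## 3. Preliminaries

### 3.1 Problem Setup

A randomized ensemble classifier (REC) of binary linear classifiers (BLCs) has members
$$f_i(\mathbf x)=\mathbf w_i^{\mathsf T}\mathbf x+b_i,\qquad \mathbf w_i\in\mathbb R^D\setminus\{\mathbf 0\},\quad i\in[M],$$
and draws $f_i$ with probability $\alpha_i>0$. A member predicts the sign of its value. The value $0$ may be labeled by any fixed rule.

Fix a data-point $(\mathbf x,y)\in\mathbb R^D\times\{-1,1\}$, a radius $\epsilon>0$, and $p,q\in[1,\infty]$ with $1/p+1/q=1$. Write $B=\{\mathbf u:\|\mathbf u\|_p\le\epsilon\}$. The expected accuracy under a perturbation $\mathbf u$ is
$$L(\mathbf u)=\sum_{i=1}^M\alpha_i\,\mathbb 1\{f_i\text{ predicts }y\text{ at }\mathbf x+\mathbf u\}.$$

**Definition 3.1.** A perturbation $\mathbf u$ *fools* $f_i$ if $yf_i(\mathbf x+\mathbf u)<0$.

**Definition 3.2.** An attack is *consistent* if it returns some $\boldsymbol\delta\in B$ with $L(\boldsymbol\delta)<1$ on every instance in which $L(\mathbf 0)=1$ and some $\mathbf u\in B$ fools a member.

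Dbouk and Shanbhag word the last condition as $L(\mathbf u)<1$. Their proof takes this to mean the strict inequality of Definition 3.1 (see their Appendix A.1), and we do the same. Section 4.3 shows that this reading is necessary.

### 3.2 The Steepest Direction

The direction used to attack $f_i$ is
$$\mathbf g_i=-y\,\frac{|\mathbf w_i|^{q-1}\odot\operatorname{sgn}(\mathbf w_i)}{\|\mathbf w_i\|_q^{q-1}},\tag{1}$$
where the operations in the numerator act coordinatewise. For $p=\infty$ this means $-y\operatorname{sgn}(\mathbf w_i)$. For $p=1$ it means $-y\operatorname{sgn}(w_{ij})\mathbf e_j$ for a coordinate $j$ of largest magnitude, or any average of such vectors. Substitution (Appendix A.1) gives
$$\|\mathbf g_i\|_p=1,\qquad y\,\mathbf w_i^{\mathsf T}\mathbf g_i=-\|\mathbf w_i\|_q.\tag{2}$$

## 4. The ARC Algorithm

### 4.1 Binary Linear Classifiers

We number the members in the order in which they are visited. Dbouk and Shanbhag sort them by decreasing probability, but the order plays no role below.

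> **Algorithm 1** ARC for BLCs (Dbouk & Shanbhag, 2022), with a constant $\rho>0$
>
> 1. $\boldsymbol\delta\leftarrow\mathbf 0$
> 2. **for** $i=1,\dots,M$ **do**
> 3. &emsp; $\zeta\leftarrow|f_i(\mathbf x)|/\|\mathbf w_i\|_q$
> 4. &emsp; **if** $\zeta\ge\epsilon$ or $i=1$ **then** $\beta\leftarrow\epsilon$
> 5. &emsp; **else** $\beta\leftarrow\dfrac{\epsilon}{\epsilon-\zeta}\left|\dfrac{y\,\mathbf w_i^{\mathsf T}\boldsymbol\delta}{\|\mathbf w_i\|_q}+\zeta\right|+\rho$
> 6. &emsp; $\hat{\boldsymbol\delta}\leftarrow\epsilon\,(\boldsymbol\delta+\beta\mathbf g_i)/\|\boldsymbol\delta+\beta\mathbf g_i\|_p$
> 7. &emsp; **if** $L(\hat{\boldsymbol\delta})\le L(\boldsymbol\delta)$ **then** $\boldsymbol\delta\leftarrow\hat{\boldsymbol\delta}$
> 8. **return** $\boldsymbol\delta_{\rm ARC}=\boldsymbol\delta$

The original leaves line 6 undefined when its denominator is zero. We skip such a round, and the proof shows that the round it relies on is never skipped.

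**Theorem 4.1** (Consistency). *For all $p\in[1,\infty]$ and $\epsilon,\rho>0$, Algorithm 1 is consistent. More precisely, if $f_i$ predicts $y$ at $\mathbf x$ and is fooled by some point of $B$, then $L(\boldsymbol\delta_{\rm ARC})\le1-\alpha_i$.*

The idea is to read line 6 as two moves:
$$\boldsymbol\delta\ \xrightarrow{\ \text{average}\ }\ \mathbf z=\frac{\epsilon}{\epsilon+\beta}\,\boldsymbol\delta+\frac{\beta}{\epsilon+\beta}\,(\epsilon\mathbf g_i)\ \xrightarrow{\ \text{extend}\ }\ \hat{\boldsymbol\delta}=\epsilon\,\frac{\mathbf z}{\|\mathbf z\|_p}.\tag{3}$$
The first move slides from $\boldsymbol\delta$ toward $\epsilon\mathbf g_i$, which is the best attack on $f_i$ alone. Without $\rho$, line 5 sets $\beta/\epsilon$ to the ratio of the distances of these two points from the decision boundary. If they lie on opposite sides, this puts $\mathbf z$ exactly on the boundary, and $\rho$ pushes it across. The second move leads directly away from the correctly classified clean point, so it cannot cross back. Appendix A.2 gives the full proof.

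### 4.2 Comparison with the Original Proof

Dbouk and Shanbhag begin with the projection formula of Melachrinoudis (1997) and a lemma that splits misclassification into a sign condition and a magnitude condition. They verify both conditions for the first round, and both again for later rounds, where they separate $\|\boldsymbol\delta\|_p=0$ from $\|\boldsymbol\delta\|_p=\epsilon$. The last verification bounds the normalizing factor, which depends on $\beta$, and then solves an inequality with $\beta$ on both sides.

Introducing $\mathbf z$ replaces these four verifications with one evaluation of an affine function. Both proofs use (2), Hölder's inequality and the acceptance rule in line 7. The triangle inequality of the original appears here as the convexity of $B$. It is applied before rescaling, so all that matters about the rescaling is that it moves outward.

### 4.3 Boundary Considerations

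A perturbation can also lower $L$ by landing exactly on a decision boundary. Suppose that $L(\mathbf 0)=1$ and that this is the only way to lower $L$ within $B$. Then the nearest boundary is at distance exactly $\epsilon$ from $\mathbf x$. These are the only instances on which the two wordings in Section 3.1 differ, and part (b) below shows that no proof can cover them.

**Proposition 4.2** (Tightness).

*(a) For $p=1$, there is an instance satisfying the hypothesis of Definition 3.2 in which the second candidate fools $f_2$ if and only if the step $\beta>0$ exceeds the value of line 5 at $\rho=0$.*

*(b) For $p=2$, with the value $0$ labeled $-1$, there is an instance with $L(\mathbf 0)=L(\boldsymbol\delta_{\rm ARC})=1$ and $\min_B L<1$.*

## 5. Conclusion

ARC is consistent because the ball is convex and a ray crosses a hyperplane at most once. Its step size is the rule of false position with a small overshoot. Like the original theorem, the result concerns binary linear members and makes no claim about the version of ARC used on deep networks.

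## A. Proofs

### A.1 Derivation of (2)

For $1<p<\infty$ we have $(q-1)p=q$, so (1) gives
$$\|\mathbf g_i\|_p^p=\frac{\sum_j|w_{ij}|^q}{\|\mathbf w_i\|_q^q}=1,\qquad y\,\mathbf w_i^{\mathsf T}\mathbf g_i=-\frac{\sum_j|w_{ij}|^q}{\|\mathbf w_i\|_q^{q-1}}=-\|\mathbf w_i\|_q.$$
For $p=\infty$ and $p=1$, the stated vectors have unit norm, and $y\,\mathbf w_i^{\mathsf T}\mathbf g_i$ equals $-\sum_j|w_{ij}|$ and $-\max_j|w_{ij}|$, respectively.

### A.2 Proof of Theorem 4.1

**Theorem** (Restated). *For all $p\in[1,\infty]$ and $\epsilon,\rho>0$, Algorithm 1 is consistent. More precisely, if $f_i$ predicts $y$ at $\mathbf x$ and is fooled by some point of $B$, then $L(\boldsymbol\delta_{\rm ARC})\le1-\alpha_i$.*

*Proof.* Every iterate lies in $B$, and line 7 ensures that $L(\boldsymbol\delta_{\rm ARC})\le L(\hat{\boldsymbol\delta})$ for every candidate $\hat{\boldsymbol\delta}$. It therefore suffices to show that the candidate of round $i$ fools $f_i$.

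Since $yf_i(\mathbf x)\ge0$, the normalized margin of $f_i$ is the affine function
$$h(\mathbf u)=\frac{yf_i(\mathbf x+\mathbf u)}{\|\mathbf w_i\|_q}=\zeta+\frac{y\,\mathbf w_i^{\mathsf T}\mathbf u}{\|\mathbf w_i\|_q}.$$
By (2), $h(\epsilon\mathbf g_i)=\zeta-\epsilon$. By Hölder's inequality this is the minimum of $h$ on $B$, so it is negative.

We may take $\beta$ from line 5 even if $i=1$, since then $\boldsymbol\delta=\mathbf 0$ and every $\beta>0$ gives the same candidate. That line gives $\beta(\epsilon-\zeta)>\epsilon\,h(\boldsymbol\delta)$. The point $\mathbf z$ in (3) is a convex combination of $\boldsymbol\delta$ and $\epsilon\mathbf g_i$, so $\mathbf z\in B$ and
$$h(\mathbf z)=\frac{\epsilon\,h(\boldsymbol\delta)-\beta(\epsilon-\zeta)}{\epsilon+\beta}<0\le h(\mathbf 0).$$
Thus $\mathbf z\ne\mathbf 0$, and $h$ decreases along the ray from $\mathbf 0$ through $\mathbf z$. As $\mathbf z$ is a positive multiple of $\boldsymbol\delta+\beta\mathbf g_i$, the candidate $\hat{\boldsymbol\delta}$ is defined and is the last point of $B$ on this ray. Hence $h(\hat{\boldsymbol\delta})\le h(\mathbf z)<0$. ∎

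### A.3 Proof of Proposition 4.2

*Proof.* Let $D=2$, $\mathbf x=\mathbf 0$, $y=1$, $\epsilon=1$, $\boldsymbol\alpha=(2/3,1/3)$ and $p\in\{1,2\}$. For $0<c\le1$, take
$$f_1(\mathbf u)=2-u_1,\qquad f_2(\mathbf u)=c-u_2.$$
Then $L(\mathbf 0)=1$, $\mathbf g_1=\mathbf e_1$ and $\mathbf g_2=\mathbf e_2$. The first candidate is $\mathbf e_1$, which is accepted because $L(\mathbf e_1)=1$. In the second round $\zeta=c$, and the candidate is $(1,\beta)/\|(1,\beta)\|_p$.

(a) Let $p=1$ and $c<1$, so that $\mathbf e_2\in B$ fools $f_2$. The candidate fools $f_2$ exactly when $\beta/(1+\beta)>c$, that is, when $\beta>c/(1-c)$. This threshold is the value of line 5 at $\rho=0$.

(b) Let $p=2$ and $c=1$. Line 4 sets $\beta=1$, and ARC returns $(1,1)/\sqrt2$, where both members are correct. However, $f_2(\mathbf e_2)=0$ is labeled $-1$, so $L(\mathbf e_2)=2/3$. ∎
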